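# A SHORT PROOF OF LABELING CONSISTENCY FOR STRATIFIED PENALIZATION IN MULTI-OUTPUT TIME-VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stratified penalized local linear estimator of Zhang, Wang and Shao (2023) labels each explanatory variable as time-varying, time-constant, or irrelevant. We give a short, self-contained proof of their labeling consistency theorem for short-range dependent, locally stationary data, under their tuning conditions and their bandwidth conditions $b_n\to0$ and $nb_n^2\to\infty$. The proof compares the minimum of the criterion with its values at two other points, and applies to every global minimizer, for convex and nonconvex penalties. We make three requirements explicit: the penalties are nonnegative and satisfy their conditions uniformly in the tuning parameter, the errors have bounded variances, and the kernel is nonnegative or, more generally, has positive definite moment matrices. Examples show that none of these can simply be omitted. The same proof gives the accompanying estimation rate when $nb_n^2\to\infty$. We show that this rate can fail under its published condition $nb_n\to\infty$.

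**Key words and phrases:** Labeling consistency, local linear estimation, nonstationary time series, orthogonal projection, time-varying coefficient model.

## 1. Introduction

When a regression is observed over a long period, some of its coefficients may drift, others may stay fixed, and others may vanish. Penalized smoothing can separate these cases while estimating the coefficients. For example, Wang and Xia (2009) and Zhang (2015) penalized kernel estimators in order to remove irrelevant variables, and Li, Ke and Zhang (2015) also identified constant coefficients. Cheng et al. (2014), working with splines, split each coefficient orthogonally into its average and a centered remainder, and penalized the two parts separately. Zhang, Wang and Shao (2023), hereafter ZWS, used such a split for local linear estimation with nonstationary time series, grouping the centered remainder with the local slope. Their main result, Theorem 3, states that the resulting estimator is exactly constant for time-constant variables and exactly zero for irrelevant ones, with probability tending to one.

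A common route to such results follows Fan and Li (2001). One locates a local minimizer by bounding the criterion on a shrinking sphere, and then examines first-order conditions. In kernel problems this is often combined with uniform convergence rates for the weighted errors; see, for example, Li and Li (2020). For dependent data, such rates typically call for extra moment and decay conditions, as in Zhang and Wu (2012).

The purpose of this paper is to prove the labeling theorem without these steps. We regard all $2p$ penalty terms as functions of mutually orthogonal projections, so that constancy and irrelevance become the same assertion. Comparing a minimizer with the truth bounds its error, and comparing it with itself after one projection is deleted shows that this projection is zero. Each comparison takes one line. The weighted errors enter only through an integrated norm, for which a second moment at a fixed time point suffices. The only uniform statement needed is a bound on the eigenvalues of the local design. We invoke no lemma from the smoothing or penalization literature, and the most advanced tools used are the martingale convergence theorem and Doob's inequality.

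The individual devices are not new. The first comparison is the basic inequality of penalized least squares; see Bühlmann and van de Geer (2011). Deletion comparisons appear in Fan and Li (2001) and Huang, Horowitz and Ma (2008). The moment inequality that we reprove is due to Wu (2005, 2007). Summation by parts under $nb_n^2\to\infty$ goes back to Nadaraya (1965), and related design estimates for the present model appear in Zhou and Wu (2010) and Zhang and Wu (2012). Our contribution is to reduce the theorem to these few steps and to clarify its hypotheses. The only earlier proof of the theorem that we know of is in the online supplement of ZWS. We were unable to consult it, and so make no line-by-line comparison.

Section 2 defines the estimator and shows that the estimation rate in Theorem 2 of ZWS needs more than its stated bandwidth condition. Section 3.1 gives the projection form of the criterion, and Section 3.2 states the conditions and results. Section 4 concludes, and the Appendix contains all proofs.

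## 2. Estimation with a Small Bandwidth: The Stated Rate and a Counterexample

We observe

$$y_i=B(t_i)^\top x_i+e_i,\qquad t_i=i/n,\quad i=1,\ldots,n, \tag{2.1}$$

where $y_i\in\mathbb R^d$, $x_i\in\mathbb R^p$, and $p$ and $d$ are fixed. We suppress the dependence on $n$ of the data, the tuning parameters, and the bandwidth $b=b_n$. The kernel $K$ is symmetric, vanishes outside $[-1,1]$, integrates to one, and has bounded variation. The last property is weaker than the $\mathcal C^1[-1,1]$ smoothness assumed by ZWS. For $t\in[0,1]$, put

$$v_i=\frac{t_i-t}{b},\qquad z_i=\binom{1}{v_i}\otimes x_i,\qquad \Theta(t)=\binom{B(t)}{bB'(t)}.$$

Write $|\cdot|$ for the Euclidean or Frobenius norm. Let $\mathcal H$ be the space of square integrable functions $\Phi:[0,1]\to\mathbb R^{2p\times d}$, with inner product $\langle\Phi,U\rangle=\int_0^1\operatorname{tr}\{\Phi(t)^\top U(t)\}dt$ and norm $|\cdot|_{\mathcal H}$. Denote the rows of $\Phi$ by $\phi_{0,1},\ldots,\phi_{0,p},\phi_{1,1},\ldots,\phi_{1,p}$, and let $\bar\phi_k=\int_0^1\phi_{0,k}(t)dt$. A stratified penalized local linear (SPLL) estimator $\hat\Theta$, with rows $\hat\theta_{l,k}$, is a minimizer of

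$$Q_n(\Phi)=\Upsilon_n(\Phi)+\sum_{k=1}^pf_{\lambda_k}(|\bar\phi_k|)+\sum_{k=1}^pg_{\tau_k}\left(\Big[\int_0^1\{|\phi_{0,k}-\bar\phi_k|^2+|\phi_{1,k}|^2\}dt\Big]^{1/2}\right), \tag{2.2}$$

where $\lambda_k,\tau_k\ge0$ and

$$\Upsilon_n(\Phi)=\int_0^1\sum_{i=1}^n|y_i-\Phi(t)^\top z_i|^2K(v_i)\,dt.$$

Identities between elements of $\mathcal H$ hold almost everywhere. One may instead take $\mathcal H$ to consist of continuous functions. Our three theorems and their proofs are then unchanged, and the identities hold at every $t$.

Let $\rho_n=(nb)^{-1/2}+b^2$. Theorem 2 of ZWS asserts that $|\hat\Theta-\Theta|_{\mathcal H}=O_p(\rho_n)$, asking of the bandwidth only that $b\to0$ and $nb\to\infty$. However, if $nb$ grows slowly, an entire window may carry almost no information.

**Theorem 1.** *Let $p=d=1$, $B(t)=t$, and $x_i=\exp(-1/u_i)$, where the $u_i$ are uniform on $(0,1)$, the $e_i$ are standard normal, and all are independent. Take the Epanechnikov kernel, LASSO penalties with $\lambda_1=\tau_1=0$, and $nb=\lceil\log\log n\rceil$. Then $Q_n$ has a unique minimizer for large $n$, and*

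$$\mathrm{pr}(|\hat\Theta-\Theta|_{\mathcal H}^2\ge1/2)\to1.$$

This example meets all hypotheses of Theorem 2 of ZWS. It does not affect their labeling theorem, which assumes $nb^2\to\infty$.

## 3. Labeling Consistency: Two Comparisons

### 3.1. Methodology

For $1\le k\le p$, let $P_k\Phi$ have $\bar\phi_k$ in row $(0,k)$ and zeros elsewhere. Let $P_{p+k}\Phi$ have $\phi_{0,k}-\bar\phi_k$ in row $(0,k)$, $\phi_{1,k}$ in row $(1,k)$, and zeros elsewhere. These maps are orthogonal projections on $\mathcal H$, and $P_jP_l=0$ for $j\ne l$. Set $(h_k,\mu_k)=(f_{\lambda_k},\lambda_k)$ and $(h_{p+k},\mu_{p+k})=(g_{\tau_k},\tau_k)$. Then (2.2) becomes

$$Q_n(\Phi)=\Upsilon_n(\Phi)+\sum_{j=1}^{2p}h_j(|P_j\Phi|_{\mathcal H}). \tag{3.1}$$

Expanding the square gives

$$\Upsilon_n(\Theta+U)-\Upsilon_n(\Theta)=nb\{\langle U,SU\rangle-2\langle Z,U\rangle\}, \tag{3.2}$$

where the local design $S$ and the score $Z$ are

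$$S(t)=\frac1{nb}\sum_{i=1}^nK(v_i)z_iz_i^\top,\qquad Z(t)=\frac1{nb}\sum_{i=1}^nK(v_i)z_i\{y_i-\Theta(t)^\top z_i\}^\top.$$

Variable $k$ has a constant fit with zero slope when $P_{p+k}\hat\Theta=0$, and a zero fit when also $P_k\hat\Theta=0$. We obtain both by comparing $Q_n(\hat\Theta)$ with $Q_n(\Theta)$ and with $Q_n(\hat\Theta-P_j\hat\Theta)$.

### 3.2. Theoretical properties

We use the framework of ZWS. Let $(\epsilon_i)$ be independent and identically distributed, let $\mathcal F_i=(\ldots,\epsilon_{i-1},\epsilon_i)$, and write $\|X\|_q=(E|X|^q)^{1/q}$ and $\|X\|=\|X\|_2$. Throughout, $E(e_i\mid x_i)=0$, and there are measurable functions $G$ and $H$ with

$$\max_{i\le n}\|x_i-G(t_i,\mathcal F_i)\|+\max_{i\le n}\|e_i-H(t_i,\mathcal F_i)\|=O(n^{-1}). \tag{3.3}$$

Let $\mathcal F_i^\star$ be $\mathcal F_i$ with $\epsilon_0$ replaced by an independent copy. The dependence measures of Wu (2005) are

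$$\delta_{l,q}(J)=\sup_t\|J(t,\mathcal F_l)-J(t,\mathcal F_l^\star)\|_q,\qquad\Delta_{0,q}(J)=\sum_{l\ge0}\delta_{l,q}(J).$$

With $L=GH^\top$ and $M(t)=E\{G(t,\mathcal F_0)G(t,\mathcal F_0)^\top\}$, the conditions on the model are as follows.

(A1) $B\in\mathcal C^3[0,1]$.

(A2) $\Delta_{0,4}(G)+\Delta_{0,2}(L)<\infty$.

(A3) The maps $t\mapsto G(t,\mathcal F_0)$ and $t\mapsto L(t,\mathcal F_0)$ are Lipschitz in the norm $\|\cdot\|$.

(A4) The eigenvalues of $M(t)$ have a positive lower bound on $[0,1]$.

The conditions on the penalties, for both $h=f_\lambda$ and $h=g_\lambda$, involve positive constants $C_1,c_1,s_*,\lambda_*$.

(P1) $h(0)=0$.

(P2) $|h'(s)|\le C_1\lambda$ for $s>0$.

(P3) $|h'(s)|\ge c_1\lambda$ for $0<s\le s_*$, whenever $\lambda\ge\lambda_*$.

We also state three requirements that ZWS do not spell out.

(C1) The penalties are nonnegative and continuous on $[0,\infty)$, and the constants in (P2) and (P3) do not depend on $\lambda$.

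(C2) $\max_{i\le n}\|e_i\|=O(1)$.

(C3) With $\Psi(v)=K(v)(1,v)^\top(1,v)$, the matrix $\int_{-a}^1\Psi(v)dv$ is positive definite for each $a\in[0,1]$.

ZWS write (P3) as a limit inferior at zero, with no quantifier on $\lambda$, and (C1) fixes its reading. Their three examples, the LASSO, hard thresholding, and SCAD penalties, satisfy these conditions with $(C_1,c_1,s_*,\lambda_*)=(2,1,1/2,1)$. Condition (C2) is used only to control the approximation (3.3), and is unnecessary when $x_i=G(t_i,\mathcal F_i)$. Condition (C3) holds for every nonnegative kernel, including all those named by ZWS. Section A.5 shows that none of (C1)–(C3) can simply be omitted. It also proves a version for local minimizers when $s_*$ is allowed to depend on $\lambda$.

Let $\mathcal D_v$, $\mathcal D_c$, and $\mathcal D_0$ index the rows of $B$ that are nonconstant, nonzero constant, and zero, respectively. Let $\mathcal D_{v1}\subseteq\mathcal D_v$ index the nonconstant rows with nonzero average, and put

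$$a_n=\max_{k\in\mathcal D_c\cup\mathcal D_{v1}}\lambda_k+\max_{k\in\mathcal D_v}\tau_k.$$

Empty maxima are zero, and empty minima are infinite. The next two theorems are numbered as in ZWS, and their conclusions hold simultaneously for all minimizers of $Q_n$.

**Theorem 2.** *Assume* (A1)–(A4), (P1), (P2), (C1)–(C3), *$b\to0$, $nb\to\infty$, and $a_n=O(nb\rho_n)$. Let $\kappa_n$ be the infimum over $t$ of the smallest eigenvalue of $S(t)$. Then*

$$\max(\kappa_n,0)\,|\hat\Theta-\Theta|_{\mathcal H}=O_p(\rho_n).$$

*If also $nb^2\to\infty$, then $|\hat\Theta-\Theta|_{\mathcal H}=O_p(\rho_n)$.*

**Theorem 3.** *Assume* (A1)–(A4), (P1)–(P3), (C1)–(C3), *$b\to0$, $nb^2\to\infty$, $a_n=O(nb\rho_n)$, and*

$$\frac{\min_{k\in\mathcal D_0}\lambda_k}{nb\rho_n}\to\infty,\qquad\frac{\min_{k\in\mathcal D_0\cup\mathcal D_c}\tau_k}{nb\rho_n}\to\infty. \tag{3.4}$$

*Then, with probability tending to one:*

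(i) *$\hat\theta_{0,k}\equiv\int_0^1\hat\theta_{0,k}(s)ds$ and $\hat\theta_{1,k}\equiv0$ for all $k\in\mathcal D_0\cup\mathcal D_c$;*

(ii) *$\hat\theta_{0,k}\equiv0$ and $\hat\theta_{1,k}\equiv0$ for all $k\in\mathcal D_0$;*

(iii) *$\hat\theta_{0,k}$ is nonzero for all $k\in\mathcal D_c$, and nonconstant for all $k\in\mathcal D_v$.*

Parts (i) and (ii) are the two conclusions of ZWS. Because $nb\rho_n=(nb)^{1/2}+nb^3$, condition (3.4) is exactly theirs. Their remaining condition $\rho_na_n=O(1)$ implies ours, because $nb\rho_n^2\ge1$.

As in ZWS, the estimator is defined as a minimizer. A square integrable minimizer exists whenever the penalties are nondecreasing and $\kappa_n>0$, since $Q_n$ is then coercive and weakly lower semicontinuous. Lemma 3 shows that $\mathrm{pr}(\kappa_n>0)\to1$ under the conditions of Theorem 3.

## 4. Conclusion

Under the conditions of Theorem 3, the labeling consistency of the SPLL estimator follows from two comparisons, an integrated bound on the score, and a bound on the local design. The comparisons are deterministic, so the proof also covers data-dependent tuning parameters whose conditions hold in probability. The condition $nb^2\to\infty$ is needed only for the design. Theorem 1 shows that it cannot be replaced by $nb\to\infty$ for the estimation rate, and we have not determined the weakest sufficient bandwidth condition.

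## Appendix: Technical Proofs

Sections A.1–A.3 form the complete proof of Theorems 2 and 3. We write $C$ for a constant that depends on neither $n$ nor $t$.

### A.1. The two comparisons

**Lemma 1.** *Assume* (P1), (P2), *and* (C1). *Suppose that the eigenvalues of $S(t)$ lie in $[\kappa,\bar\kappa]\subset(0,\infty)$ for all $t$, and put*

$$r=\kappa^{-1}\{2|Z|_{\mathcal H}+C_1pa_n/(nb)\}.$$

(i) *Every minimizer satisfies $|\hat\Theta-\Theta|_{\mathcal H}\le r$.*

(ii) *Assume also* (P3) *and $r\le s_*$. If $P_j\Theta=0$, $\mu_j\ge\lambda_*$, and $c_1\mu_j>4\bar\kappa nbr$, then $P_j\hat\Theta=0$.*

**Proof.** Let $U=\hat\Theta-\Theta$, and consider moving from $\Theta$ to $\hat\Theta$. A penalty term with $P_j\Theta=0$ starts at zero, so it cannot decrease. Any other term decreases by at most $C_1\mu_j|U|_{\mathcal H}$, and these $\mu_j$ sum to at most $pa_n$. Hence (3.2) gives

$$0\ge Q_n(\hat\Theta)-Q_n(\Theta)\ge nb\kappa\,|U|_{\mathcal H}(|U|_{\mathcal H}-r), \tag{A.1}$$

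which proves (i).

For (ii), let $V=P_j\hat\Theta=P_jU$, so that $|V|_{\mathcal H}\le r\le s_*$. Subtracting $V$ from $\hat\Theta$ removes the $j$th penalty term and leaves the others unchanged. By nonnegativity and the mean value theorem, the removed term is at least $c_1\mu_j|V|_{\mathcal H}$. Using (3.2) and $2|Z|_{\mathcal H}\le\bar\kappa r$, we obtain

$$0\le Q_n(\hat\Theta-V)-Q_n(\hat\Theta)=nb\langle V,SV-2SU+2Z\rangle-h_j(|V|_{\mathcal H})\le(4\bar\kappa nbr-c_1\mu_j)|V|_{\mathcal H}. \tag{A.2}$$

The factor in parentheses is negative, so $V=0$. ∎

### A.2. The score and the design

**Lemma 2** (Wu (2005, 2007)). *Let $J_i=J(s_i,\mathcal F_i)$ be integrable, where $s_1,\ldots,s_n\in[0,1]$. Then $\|J_i-EJ_i\|_q\le\Delta_{0,q}(J)$ for $q\ge1$, and, for real numbers $w_i$,*

$$\Big\|\max_{m\le n}\Big|\sum_{i\le m}w_i(J_i-EJ_i)\Big|\Big\|\le2\Delta_{0,2}(J)\Big(\sum_{i\le n}w_i^2\Big)^{1/2}.$$

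**Proof.** Let $D_{i,l}=E(J_i\mid\mathcal F_{i-l})-E(J_i\mid\mathcal F_{i-l-1})$. Backward martingale convergence and the zero-one law give $J_i-EJ_i=\sum_{l\ge0}D_{i,l}$. If $J_i'$ is $J_i$ with $\epsilon_{i-l}$ replaced by an independent copy, then $D_{i,l}=E(J_i-J_i'\mid\mathcal F_{i-l})$. Thus $\|D_{i,l}\|_q\le\delta_{l,q}(J)$, which gives the first bound.

For fixed $l$, the $D_{i,l}$ are martingale differences in $i$. By Doob's inequality, $\max_m|\sum_{i\le m}w_iD_{i,l}|$ has norm at most $2\delta_{l,2}(J)(\sum_iw_i^2)^{1/2}$. Summing over $l$ gives the second bound. ∎

**Lemma 3.** *Assume* (A1)–(A4), (C2), (C3), *$b\to0$, and $nb\to\infty$.*

(i) *$|Z|_{\mathcal H}=O_p(\rho_n)$.*

(ii) *If $nb^2\to\infty$, there are constants $0<\kappa\le\bar\kappa<\infty$ such that, with probability tending to one, the eigenvalues of $S(t)$ lie in $[\kappa,\bar\kappa]$ for all $t$.*

**Proof.** Write $G_i,H_i,L_i$ for the values of $G,H,L$ at $(t_i,\mathcal F_i)$. By (A3), the mean of $G$ is bounded, so Lemma 2 gives $\sup_t\|G(t,\mathcal F_0)\|_4<\infty$. The inequality $|uu^\top-ww^\top|\le(|u|+|w|)|u-w|$ and the Cauchy–Schwarz inequality then show that $\Delta_{0,2}(GG^\top)<\infty$, that $M$ is Lipschitz, and that $E|x_ix_i^\top-G_iG_i^\top|\le C/n$. Similarly, (3.3) and (C2) give

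$$E|x_ie_i^\top-L_i|\le\|x_i-G_i\|\,\|e_i\|+\|G_i\|\,\|e_i-H_i\|\le C/n.$$

Since $E(x_ie_i^\top)=0$, it follows that $|EL_i|\le C/n$. Therefore,

$$x_ix_i^\top=G_iG_i^\top+\xi_i,\qquad x_ie_i^\top=L_i-EL_i+\eta_i,\qquad\sum_{i=1}^n(|\xi_i|+|\eta_i|)=O_p(1). \tag{A.3}$$

(i) At most $2nb+1$ indices have $|v_i|\le1$. For these, Taylor's formula gives $y_i-\Theta(t)^\top z_i=e_i+R_i(t)^\top x_i$, with $|R_i(t)|\le Cb^2$. By (A.3),

$$|Z(t)|\le\sum_{l=0}^1\Big|\frac1{nb}\sum_iv_i^lK(v_i)(L_i-EL_i)\Big|+\frac{Cb^2}{nb}\sum_{|v_i|\le1}|G_i|^2+\frac C{nb}\sum_i(|\xi_i|+|\eta_i|).$$

For each $t$, the first term has second moment at most $C/(nb)$ by Lemma 2, and the second has second moment at most $Cb^4$. By Fubini's theorem and Markov's inequality, their $L^2[0,1]$ norms are $O_p(\rho_n)$. The third term does not depend on $t$, and is $O_p\{(nb)^{-1}\}$.

(ii) We have $S(t)=(nb)^{-1}\sum_i\Psi(v_i)\otimes x_ix_i^\top$. Let $W_m=\sum_{i\le m}\{x_ix_i^\top-M(t_i)\}$. Lemma 2 for $GG^\top$ and (A.3) give $\max_m|W_m|=O_p(n^{1/2})$. Because $\Psi$ has bounded variation, summation by parts yields

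$$\sup_t\Big|S(t)-\frac1{nb}\sum_i\Psi(v_i)\otimes M(t_i)\Big|\le\frac C{nb}\max_m|W_m|=O_p\{(nb^2)^{-1/2}\}=o_p(1).$$

Replacing $M(t_i)$ by $M(t)$ costs $O(b)$, and replacing the Riemann sum by its integral costs $O\{(nb)^{-1}\}$. Thus, uniformly in $t$,

$$S(t)=\Big\{\int_{-t/b}^{(1-t)/b}\Psi(v)dv\Big\}\otimes M(t)+o_p(1).$$

For $b\le1/2$, the integral equals $\int_{-a}^1\Psi$ or $\int_{-1}^a\Psi$ for some $a\in[0,1]$. These two matrices have the same eigenvalues, because $K$ is symmetric. By (C3) and continuity in $a$, those eigenvalues lie in a fixed compact subset of $(0,\infty)$. So do the eigenvalues of $M(t)$, and the claim follows. ∎

### A.3. Proof of Theorems 2 and 3

Lemma 3(i) and $a_n=O(nb\rho_n)$ give $2|Z|_{\mathcal H}+C_1pa_n/(nb)=O_p(\rho_n)$. Applying Lemma 1(i) with $\kappa=\kappa_n$, when this is positive, proves the first claim of Theorem 2. If $nb^2\to\infty$, Lemma 3(ii) allows fixed $\kappa$ and $\bar\kappa$ on events of probability tending to one. Then $r=O_p(\rho_n)=o_p(1)$, which proves the second claim.

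For Theorem 3, let $\mathcal N=\mathcal D_0\cup\{p+k:k\in\mathcal D_0\cup\mathcal D_c\}$. Each $j$ in this finite set has $P_j\Theta=0$. By (3.4), it also has $\mu_j/(nb\rho_n)\to\infty$, and hence $\mu_j\to\infty$. With probability tending to one, Lemma 1(ii) therefore gives $P_j\hat\Theta=0$ for all $j\in\mathcal N$. This is (i) and (ii). Part (iii) follows from $r=o_p(1)$, because a nonzero row of $B$ is at a fixed positive $L^2$ distance from zero, and a nonconstant row is at a fixed positive distance from the constants. ∎

### A.4. Proof of Theorem 1

Let $m=nb$, and take $n$ large enough that $m\ge3$. Every window gives positive weight to at least two time points, and all $x_i$ are positive. Hence $S(t)$ is continuous and positive definite, and the unique minimizer is the ordinary local linear estimator. It reproduces linear coefficient functions, so

$$\hat\theta_{0,1}(t)-B(t)=\sum_{|i-nt|<m}w_i(t)e_i,\qquad\sum_{|i-nt|<m}w_i(t)x_i=1, \tag{A.4}$$

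where the weights depend only on $t$ and the regressors.

Consider $\lfloor n/(3m)\rfloor$ disjoint blocks of $3m$ consecutive indices. Independently, each block has all $x_i\le1/n$ with probability $(\log n)^{-3m}=n^{-o(1)}$. With probability tending to one, some block $\{l+1,\ldots,l+3m\}$ has this property.

Condition on such regressors, and let $I=[(l+m)/n,(l+2m)/n]$. For $t\in I$, the sums in (A.4) have at most $2m$ terms, all from this block. The Cauchy–Schwarz inequality gives $\sum_iw_i(t)^2\ge n^2/(2m)$. The error in (A.4) is thus centered normal with at least this variance, and its square is at most $n/m$ with probability at most $2n^{-1/2}$. By Fubini's theorem and Markov's inequality, with probability at least $1-4n^{-1/2}$ the squared error exceeds $n/m$ on at least half of $I$. Since $I$ has length $m/n$, its integral is then at least $1/2$. ∎

### A.5. The role of (C1)–(C3)

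In the following examples, $p=d=1$, $B\equiv0$, $b=n^{-1/5}$, and $\lambda_1=\tau_1=n$. The bandwidth and tuning conditions of Theorem 3 hold, and its conclusion would be $\hat\Theta=0$. In the first two examples, $K$ is the Epanechnikov kernel. For the constant function $\Phi=(\alpha,0)^\top$,

$$Q_n(\Phi)-Q_n(0)=A_n\alpha^2-2T_n\alpha+f_n(|\alpha|), \tag{A.5}$$

where $A_n=\sum_i\omega_ix_i^2$, $T_n=\sum_i\omega_ix_ie_i$, and $\omega_i=\int_0^1K(v_i)dt\in[b/2,b]$ for large $n$.

*The penalties.* Let $x_i\equiv1$, let the errors be independent standard normal, and take

$$f_\lambda(s)=g_\lambda(s)=e^{-\lambda}\{1-\exp(-\lambda e^\lambda s)\}.$$

Here $0\le f_\lambda'\le\lambda=f_\lambda'(0+)$, so only the uniformity of $s_*$ fails. At $\alpha=T_n/A_n$, (A.5) is at most $e^{-n}-T_n^2/A_n$. The ratio $T_n^2/A_n$ is a $\chi_1^2$ variable multiplied by at least $b/2$. With probability tending to one, zero is therefore not a global minimizer.

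If $s_*$ may depend on $\lambda$ and the other hypotheses of Theorem 3 hold, a local statement remains true. With probability tending to one, every minimizer $\hat\Theta^\circ$ of $Q_n$ over $\{\Phi:P_j\Phi=0\text{ for all }j\in\mathcal N\}$ is a local minimizer over $\mathcal H$ and satisfies (i)–(iii). Indeed, (A.1) gives $|\hat\Theta^\circ-\Theta|_{\mathcal H}\le r$. Take a ball about $\hat\Theta^\circ$ whose radius is smaller than $\rho_n$ and than the finitely many relevant values of $s_*$. The upper bound in (A.2) holds at any $\Phi$ in this ball, with $r+\rho_n$ in place of $r$. With probability tending to one, deleting $P_j\Phi$ for $j\in\mathcal N$ thus does not increase $Q_n$, and the result stays in the ball. Deleting these components in turn gives $Q_n(\Phi)\ge Q_n(\hat\Theta^\circ)$.

*The errors.* Use LASSO penalties. Let $G(t,\mathcal F_i)=G_i$ be Bernoulli$(1/2)$ and $\zeta_i$ be standard normal, all independent. Put $H(t,\mathcal F_i)=(1-G_i)e^{1/t}\zeta_i$ for $t>0$ and $H(0,\mathcal F_i)=0$, and let $e_i=H(t_i,\mathcal F_i)$ and $x_i=G_i+1/n$. Then $L=0$, and all conditions except (C2) hold. Given the regressors, on the event $G_1=0$ the variable $T_n$ is centered normal with standard deviation at least $be^n/(2n)$. Hence $2|T_n|>n$ with probability at least $1/2-o(1)$. In that case, (A.5) shows that zero is not even a local minimizer.

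*The kernel.* Let $x_i\equiv1$ and $K(v)=3/2-3v^2$ on $[-1,1]$. This kernel belongs to the class defined by ZWS, but $\int v^2K(v)dv=-1/5$. For large $n$, the lower right entry of $S(t)$ is negative on $[1/3,2/3]$. Along multiples of a nonzero slope function supported there, $\Upsilon_n$ tends to $-\infty$ quadratically, whereas the penalties grow at most linearly. Thus no minimizer exists.
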